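# Sparse logistic regression with log-concave, totally positive image covariates: a Gaussian comparison theorem and near-optimal rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighbouring pixels are nearly collinear, so the eigenvalue conditions behind error bounds for penalized logistic regression can fail for images. We remove these conditions when the image has a log-concave and totally positive (MTP₂) density. This class contains all Markov random fields with convex pairwise difference potentials, including the Sobolev, Huber and anisotropic total variation models. Our main theorem states that the covariance of any such density on $\mathbb R^m$ is within a factor $m^{o(1)}$, in every direction, of the covariance of a totally positive Gaussian. We apply it to logistic regression with $d$ pixels, $k$ nonzero coefficients and bounded signal strength. For every $\varepsilon>0$, forward selection of pixel pairs has squared prediction error $O((k\log n)^{1+\varepsilon}\log d/n)$ with high probability, once the sample size $n$ exceeds $k^{1+2\varepsilon}$ times logarithmic factors. This is close to the minimax rate. The method uses neither the graph nor the potentials of the field.

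## Introduction

Sparse logistic regression is a standard way to classify images from few samples. An and Zhang [1] combined the $L_1$ and Sobolev penalties for this task and proved an error bound under Condition Stabil [2], a relative of the restricted eigenvalue condition [3]. They also pointed out that images are locally smooth and have jumps. Local smoothness, however, can make the constant in Condition Stabil arbitrarily small. Bounds for related penalties [4, 5] depend on similar eigenvalues.

Exhaustive search over supports needs no such condition, but there is evidence that efficient methods cannot match it for all designs [6]. Several positive results are known for ill-conditioned Gaussian designs. [7] obtained near-optimal rates when the dependency graph has small treewidth, and showed that every preconditioned Lasso can fail on graphs such as the pixel grid. [8] treated known covariances with few outlying eigenvalues, and asked which natural ill-conditioned families admit a small dictionary of useful features. [9] obtained a rate of order $n^{-1/2}$ when the covariates and the response are jointly walk-summable.

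Image models that allow jumps are usually not Gaussian. They penalize differences of neighbouring pixels by convex functions such as the absolute value [10], and their densities are log-concave and totally positive [11]. When the potentials have second derivatives bounded above and away from zero, the covariance can be compared with that of a Gaussian field [12–14]. That comparison gives nothing for total variation or hard constraints. [15] bounded fluctuations on lattices for some degenerate potentials. We know of no earlier comparison that is uniform over graphs, potentials and directions.

In this paper, we prove such a comparison, with a subpolynomial loss, for every log-concave totally positive density. It shows that near-collinearity in these models is accounted for by pairs of pixels. For sparse coefficients and bounded signal strength, we deduce that a polynomial number of ordinary logistic fits gives nearly the minimax prediction rate.

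Section 2 describes the model, the algorithm and the theorems. Section 3 gives three examples, and Section 4 concludes. All proofs of the theorems are in the Appendix.

## Methodology

### Model setup

We observe $n$ independent copies of $(X,Y)$. Here $Y\in\{-1,+1\}$ is the label, and $X=(x_0,x_1,\dots,x_d)^T$ consists of the constant $x_0=1$ and the $d=pq\ge2$ pixels of a $p\times q$ image. The model is

$$P(Y=1\mid X)=1/(1+e^{-X^T\beta^*}).$$

Let $l(\beta)=\log(1+e^{-YX^T\beta})$, and write $\mathbb Pl(\beta)$ and $\mathbb P_nl(\beta)$ for its population and sample means. Errors are measured in the prediction norm $\|v\|^2=\mathbb E(X^Tv)^2$.

A density $f$ is *totally positive* if $f(x)f(y)\le f(x\wedge y)f(x\vee y)$ for all $x,y$, where the minimum and maximum are coordinatewise. Let $\mathcal M$ be the cone of positive semidefinite matrices with nonpositive off-diagonal entries. A Gaussian density is totally positive exactly when its inverse covariance lies in $\mathcal M$ [11].

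### Estimation

Call $se_i-te_j$, with $s,t\ge0$, a *pair vector*. Every invertible $\Theta\in\mathcal M$ is a sum of matrices $vv^T$ with pair vectors $v$ [16]. Indeed, $h=\Theta^{-1}\mathbf 1$ has positive entries, and

$$\Theta=\sum_{i<j}|\Theta_{ij}|h_ih_j\Big(\frac{e_i}{h_i}-\frac{e_j}{h_j}\Big)\Big(\frac{e_i}{h_i}-\frac{e_j}{h_j}\Big)^T+\sum_i\frac{e_ie_i^T}{h_i}.\tag{1}$$

Thus $\mathcal M$ is the closed cone generated by these matrices. If the inverse covariance is close to $\mathcal M$, a poor fit can therefore be improved by adding two pixels. This suggests a paired version of forward selection [17, 18].

### Algorithm

For a set $S\ni0$, let $\hat\beta_S$ minimize $\mathbb P_nl$ over vectors supported on $S$.

- Step 1. Set $S_0=\{0\}$.
- Step 2. For $t=1,\dots,T$, choose $S_t=S_{t-1}\cup\{i,j\}$, with $1\le i\le j\le d$, to minimize $\mathbb P_nl(\hat\beta_{S_t})$.
- Step 3. Return $\hat\beta=\hat\beta_{S_T}$.

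This takes $O(Td^2)$ unpenalized logistic fits. On the event in Theorem 2, all the minimizers exist.

### Theoretical properties

We use two assumptions.

**Assumption 1.** The pixels have a log-concave, totally positive joint density.

**Assumption 2.** At most $k\ge1$ pixel coefficients of $\beta^*$ are nonzero, and $\|\beta^*\|\le R$.

Assumption 1 passes to every subset of pixels, by Prékopa's theorem and [11]. It allows any condition number. Assumption 2 bounds the second moment of the log-odds and allows arbitrarily large coefficients.

Throughout, $C$ and $c$ are positive universal constants, and $C_R$ and $c_R$ depend only on $R$. Their values may change between occurrences.

**Theorem 1.** *Let $(x_1,\dots,x_m)$ have a log-concave, totally positive density with covariance $\Sigma$. Put $\ell=\log(3m)$ and $\kappa_m=\exp\{C\sqrt{\ell\log(3\ell)}\}$.*

*(a) There is $\Theta\in\mathcal M$ such that*

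$$\Sigma^{-1}\preceq\Theta\preceq\kappa_m\Sigma^{-1}.$$

*(b) Let $\xi_1,\dots,\xi_m$ be the standardized variables, and let $\xi_0=0$. Every linear combination of them with variance one can be written as*

$$\sum_{0\le i<j\le m}c_{ij}\frac{\xi_i-\xi_j}{\operatorname{sd}(\xi_i-\xi_j)},\qquad\text{with }\sum|c_{ij}|\le\sqrt m\,(C\ell)^{C}.$$

Part (a) says that every linear contrast has the same variance as under the totally positive Gaussian $N(0,\Theta^{-1})$, up to the factor $\kappa_m=m^{o(1)}$. In part (b), the factor $\sqrt m$ is needed even for independent variables. Applied to subsets of $k$ pixels, part (b) gives one dictionary of $O(d^2)$ features that represents all $k$-sparse contrasts with nearly optimal $L_1$ norm. This provides a family of the kind requested in [8, Question 2.2].

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put $m=k+2T$. If*

$$T\ge C_R\,\kappa_mk\log n\qquad\text{and}\qquad n\ge C_R\,m^2(\log d)^2/k,\tag{2}$$

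*then with probability at least $1-1/d$,*

$$8\{\mathbb Pl(\hat\beta)-\mathbb Pl(\beta^*)\}\le\|\hat\beta-\beta^*\|^2\le C_R\frac{m\log d}{n}.$$

### The selection of the tuning parameter

The only tuning parameter is $T$. Since $\kappa_m=m^{o(1)}$, the first condition in (2) holds for $T=\lceil C_{R,\varepsilon}(k\log n)^{1+\varepsilon}\rceil$, for any $\varepsilon>0$. This choice requires only upper bounds on the sparsity and the signal strength. It gives

$$\|\hat\beta-\beta^*\|^2\le C_{R,\varepsilon}\frac{(k\log n)^{1+\varepsilon}\log d}{n}\quad\text{when}\quad n\ge C_{R,\varepsilon}\,k^{1+2\varepsilon}(\log n)^{2+2\varepsilon}(\log d)^2.$$

Independent standard Gaussian pixels satisfy Assumption 1. For them, the usual Fano argument gives the minimax lower bound $ck\log(ed/k)/n$ when $R\ge1$ and $n\ge k\log(ed/k)$. For $k\le d^{0.99}$, our rate is therefore optimal up to a factor of order $k^\varepsilon(\log n)^{1+\varepsilon}$.

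## Examples

**Example 1.** On any graph, consider an integrable density proportional to

$$\exp\Big\{-\sum_{i\sim j}V_{ij}(x_i-x_j)-\sum_iV_i(x_i)\Big\},$$

where the potentials are convex and may take the value $+\infty$. A convex function of a difference is submodular, so Assumption 1 holds. The potentials may be asymmetric and may differ between edges. Weighted Sobolev, Huber and anisotropic total variation fields are included, as are bounds on intensities and gradients.

**Example 2.** Some loss in Theorem 1(a) is necessary. Take the density proportional to $e^{-x_1+x_3}$ on $\{x_1\ge\max(x_2,0),\ x_3\le\min(x_2,0)\}$, a case of Example 1. Then $x_2$ has the standard Laplace law. Up to centering, the residuals of $x_1$ and $x_3$ after linear regression on $x_2$ are $|x_2|/2+E_1$ and $-|x_2|/2-E_2$, where $E_1,E_2$ are independent exponential variables. Their covariance is $-1/4$, so $\Sigma^{-1}\notin\mathcal M$.

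**Example 3.** The estimator of [1] has no guarantee like Theorem 2. Let pixels 1 and 2 be adjacent. Let $x_1,x_3,\dots,x_d,\zeta$ be independent standard normal, and set $x_2=x_1+\epsilon\zeta$ and $X^T\beta^*=(x_2-x_1)/\epsilon=\zeta$. Both assumptions hold with $k=2$ and $R=1$.

Suppose $n\le d-2$. For any $\beta$, some $\gamma$ supported on pixels $3,\dots,d$ has the same fitted values and Euclidean norm $O(\|\beta\|)$. The implied constant is random but does not depend on $\epsilon$. If $\beta$ minimizes the penalized risk for tuning parameters that are not both zero, then its $L_1$ norm or its Sobolev norm is at most that of $\gamma$. In both cases $|\beta_2-\beta_1|=O(\|\beta\|)$. Also $|\beta_1+\beta_2|\le\|\beta\|$.

Thus either $\beta=0$, or the correlation $\epsilon\beta_2/\|\beta\|$ between its predictor and $\zeta$ is $O(\epsilon)$. As $\epsilon\to0$, its classification error tends to $1/2$, uniformly in the tuning parameters. The bound of Theorem 2 does not depend on $\epsilon$.

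## Conclusion

Log-concave totally positive distributions have nearly the same covariances as totally positive Gaussians. For such images, sparse logistic regression with bounded signal strength can be solved at a near-optimal rate without an eigenvalue condition.

We do not know whether $\kappa_m$ can be bounded by a constant, and our constants are too large to guide practical tuning. The results do not cover binary images or nonconvex potentials, and they do not exploit smoothness of the coefficient image.

## Appendix: Proofs of Theorems 1 and 2

A variational formula bounds variances from below by means of vector fields. We first show that, for any log-concave law, a suitable collection of such fields can be made nearly constant. Total positivity then allows us to compose these fields with homogeneous Lipschitz maps. Convex duality completes the proof.

Call a density $e^{-V}$ *regular* if $V$ is $C^2$ and the eigenvalues of $\nabla^2V$ are bounded and bounded away from zero. Marginals, conditionals and Gaussian convolutions of regular densities are regular. *Isotropic* means centered with identity covariance. For weights $a_i>0$ and a scalar or vector valued $f$, put

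$$|x|_a^2=\sum_ia_ix_i^2,\qquad|\nabla f|_*^2=\sum_j|\partial_jf|^2/a_j.$$

We begin by collecting known results.

**Lemma 1.** *Let $\nu=e^{-V}$ be regular on $\mathbb R^m$, with covariance $A$.*

*(i) (Helffer–Sjöstrand [13, 14].) For every $b$ and all weights $a$,*

$$b^TAb=\sup_u\mathbb E_\nu\Big\{2b^Tu-u^T(\nabla^2V)u-\sum_ia_i|\nabla u_i|_*^2\Big\}.$$

*The supremum may be taken over bounded Lipschitz, or over smooth compactly supported, maps $u:\mathbb R^m\to\mathbb R^m$.*

*(ii) (Ambrosio–Bruè–Trevisan [19], in nonnegative curvature.) For bounded Lipschitz $f$, there is $M:\mathbb R^m\to[0,\infty]$ with $\mathbb E_\nu M^2\le C\,\mathbb E_\nu|\nabla f|_*^2$ and*

$$|f(x)-f(x')|\le\{M(x)+M(x')\}|x-x'|_a.$$

*(iii) (Klartag [20].) Every isotropic log-concave law on $\mathbb R^m$ satisfies $\operatorname{Var}f\le C\ell\,\mathbb E|\nabla f|^2$.*

*(iv) (Thorup–Zwick [21].) For any metric $\rho$ on $m$ points, there are sets $L(i)\ni i$ of size at most $C\ell^2$ such that any $i,j$ have a common $t\in L(i)\cap L(j)$ with $\rho_{it}+\rho_{jt}\le C\ell\rho_{ij}$.*

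*(v) (Paouris [22].) An isotropic log-concave $\xi\in\mathbb R^N$ satisfies $P(|\xi|\ge Cs)\le e^{-s}$ for $s\ge\sqrt N$.*

Part (ii) extends to vector valued $f$ by summing squares over its coordinates.

We also use Knothe maps, as in [23]. Let $\mathcal K_\nu$ be the increasing triangular map from the uniform law on $(0,1)^m$ to $\nu$. For regular $\nu=e^{-V}$ and $\nu'$, put $\mathcal T=\mathcal K_{\nu'}\circ\mathcal K_\nu^{-1}$. Writing ent for differential entropy, integration by parts gives

$$\mathbb E_\nu\langle\nabla V,\mathcal Tx-x\rangle=\mathbb E_\nu\sum_i(\partial_i\mathcal T_i-1)\ge\mathbb E_\nu\sum_i\log\partial_i\mathcal T_i=\operatorname{ent}\nu'-\operatorname{ent}\nu.\tag{3}$$

Moreover, $\mathrm{KL}(\nu'\|\nu)=\mathbb E_\nu\{V(\mathcal Tx)-V(x)\}-\operatorname{ent}\nu'+\operatorname{ent}\nu$. Hence, if $\nabla^2V\succeq P$ for a constant matrix $P$,

$$\mathbb E_\nu(\mathcal Tx-x)^TP(\mathcal Tx-x)\le2\,\mathrm{KL}(\nu'\|\nu).\tag{4}$$

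Until the proof of Theorem 2, $X$ denotes a centered vector in $\mathbb R^m$, and there are no labels. For $\Theta\succeq0$ and an independent standard Gaussian vector $G$, define

$$Z=\Theta X+\Theta^{1/2}G,\qquad J(\Theta)=\Theta-\Theta\,\mathbb E\operatorname{Cov}(X\mid Z)\,\Theta.$$

For invertible $\Theta$, this is the Fisher information matrix of $X+\Theta^{-1/2}G$. Independent noise decreases Fisher information. Therefore $J$ is increasing in $\Theta$, and $0\preceq J(\Theta)\preceq\Theta$. Both facts extend to singular $\Theta$ by continuity.

The next lemma does not use total positivity.

**Lemma 2.** *Let $X$ be isotropic and regular, let $r\ge1$ be an integer, and let $0<\eta<1$. If $\Omega\succeq0$ and $\operatorname{tr}\Omega^r\ge m(C\ell/\eta)^{100r^2}$, then*

$$\operatorname{tr}\{J(\Omega)\Omega^{r-1}\}\le\eta\operatorname{tr}\Omega^r.$$

*Proof.* Put $\tau=\operatorname{tr}\Omega^r$ and $\delta=\eta/(C\ell)$ with $C$ large. Rotate so that $\Omega=\operatorname{diag}(w_i)$. Raise each $w_i$ to at least $(\tau/m)^{1/r}\ge\delta^{-100r}$. This can only increase the left side, and now $\tau/m\le w_i^r\le\tau$ and $\sum w_i^r\le2\tau$.

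Let $Y=\Omega^{1/2}X+G$, with density $e^{-V}$ and covariance $\Lambda=\operatorname{diag}(\lambda_i)$, where $\lambda_i=w_i+1$. Put $H=\nabla^2V(Y)$ and $\bar H=\mathbb EH$. Then $0\preceq H\preceq I$, and we must show that $\sum_iw_i^r\bar H_{ii}\le\eta\tau$.

Split the indices into at most $2\ell$ groups of the form $S=\{i:w^r\le w_i^r<2w^r\}$, with $w^r\ge\tau/m$. Write $h=|S|$. Groups with $hw^r\le\delta\tau$ contribute at most $4\ell\delta\tau$ in total. It suffices to prove that each remaining group satisfies

$$\sum_{i\in S}\bar H_{ii}\le\delta h.\tag{5}$$

Fix such a group. Put $S^+=\{i:w_i\ge\delta^9w\}$, and let $F$ be its complement. Since $\tau<hw^r/\delta$,

$$|S^+|\le2\delta^{-9r-1}h,\qquad s:=\sum_{w_i\ge w}\lambda_i\le4hw/\delta,\qquad\lambda_i\le2\delta^9w\ \ (i\in F).\tag{6}$$

Write $Q_S$ for the columns of a matrix $Q$ indexed by $S$. For symmetric $Q$, treating the rows with $w_i\ge w$ and $w_i<w$ separately gives

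$$\|\Lambda^{1/2}Q_S\|_{HS}^2\le2\sum_{w_i\ge w}\lambda_i(Q^2)_{ii}.\tag{7}$$

*Step 1: a weak observation.* Let $O_t=\sqrt t\,\Lambda^{-1/2}Y+G^\circ$, with new Gaussian noise $G^\circ$, and let $A_t=\operatorname{Cov}(\Lambda^{-1/2}Y\mid O_t)$. For every square integrable $\varphi$,

$$\operatorname{Var}\mathbb E\{\varphi(Y)\mid O_t\}\le(t/\delta)\operatorname{Var}\varphi(Y).\tag{8}$$

This is known [24], and the argument is short. As a function of $\Lambda^{-1/2}Y$, the mean $\mathbb E\{\chi(O_t)\mid Y\}$ has squared gradient at most $t\operatorname{Var}(\chi\mid Y)$. By Lemma 1(iii), its variance is at most $(t/\delta)\operatorname{Var}\chi$. Taking the adjoint gives (8).

In particular, $0\preceq I-\mathbb EA_t\preceq(t/\delta)I$. The basic identity of stochastic localization [25] is $I-\mathbb EA_t=\int_0^t\mathbb EA_u^2\,du$. By (7), we can therefore fix $t\in[\delta^6/2,\delta^6]$ such that

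$$\mathbb E\|\Lambda^{1/2}(A_t)_S\|_{HS}^2\le4s/\delta.\tag{9}$$

*Step 2: a coupling.* Let $O$ consist of the coordinates of $O_t$ outside $S$. The noise $G_S$ is independent of $\mathcal F=\sigma(X,G_{S^c},O)$. Let $\mu_O$ be the law of $Y$ given $O$, and draw $Y^\circ\sim\mu_O$ using new randomness. For $\alpha\in[0,1]$ and new Gaussian noise $G''$, set

$$G'=\alpha G_S+\sqrt{1-\alpha^2}\,G'',\qquad O'=\sqrt t\,(\Lambda^{-1/2}Y^\circ)_S+G'.$$

Then $(Y^\circ,(O,O'))$ has the law of $(Y,O_t)$. Let $\mu_{O,O'}$ be the law of $Y^\circ$ given $(O,O')$.

Order the coordinates with $S^+$ first. Let $\omega_{S^+}$ consist of new uniform variables. Let $\omega_F$ be the preimage of $Y_F$ under the Knothe map of the $F$-marginal of $\mu_O$. For every $\alpha$, the vector $\omega$ is uniform and independent of $(O,Y^\circ,G')$. Define

$$Y'=\mathcal K_{\mu_{O,O'}}(\omega),\qquad Y''=\mathcal K_{\mu_O}(\omega).$$

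The pair $(Y',O)$ has the law of $(Y,O)$. By convexity,

$$f(\alpha):=\mathbb E\langle\nabla V(Y),Y'-Y\rangle\le\mathbb E\{V(Y')-V(Y)\}=0.\tag{10}$$

The potential $V_O$ of $\mu_O$ is $V$ plus a convex quadratic whose Hessian has diagonal entries $t/\lambda_i$ for $i\notin S$. The mean of $\mathrm{KL}(\mu_{O,O'}\|\mu_O)$ is the mutual information $I(Y^\circ;O'\mid O)\le th/2$. Thus (4) gives

$$\sum_{i\notin S}\mathbb E(Y_i'-Y_i'')^2/\lambda_i\le h.\tag{11}$$

*Step 3: the value $f(0)$.* Applying the convexity argument of (10) to the added quadratic gives $f(0)\ge\mathbb E\langle\nabla V_O(Y),Y'-Y\rangle$.

When $\alpha=0$, the vectors $Y$ and $Y'_{S^+}$ are independent given $O$. By integration by parts, the coordinates in $S^+$ contribute $-|S^+|$. Since $O'$ concerns only coordinates in $S^+$, the vector $Y_F'$ is the Knothe image of $Y_F$ in the law $\mu_O(\cdot\mid Y'_{S^+})$. By (3), the coordinates in $F$ contribute at least $-I(Y_{S^+};Y_F\mid O)$.

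The entropy of $Y_{S^+}$ is at most $\frac12\sum_{i\in S^+}\log(2\pi e\lambda_i)$. Given $(X,G_F,O)$, its coordinates are independent Gaussians with variances at least $1/2$. Since $\lambda_i\le2mw$, we obtain

$$-f(0)\le|S^+|\{1+\tfrac12\log(4mw)\}\le C\delta^{-9r-2}hw^{1/4}.\tag{12}$$

*Step 4: the linear term of $f$.* Given $\mathcal F$, expand $\nabla V(Y)$ in Hermite polynomials of $G_S$, and expand $\Psi=\mathbb E(Y'\mid\mathcal F,G')$ in Hermite polynomials of $G'$. The function $\Psi$ does not depend on $\alpha$.

By the Gaussian Poincaré inequality, the expected conditional variance of $\nabla V(Y)$, summed over coordinates, is at most $\mathbb E\|H_S\|_{HS}^2\le h$. For $\Psi$, the coordinates with $w_i\ge w$ contribute at most $s$. Since $Y''$ does not depend on $G'$, (11) shows that the other coordinates contribute at most $(w+1)h\le s$. Those in $F$ contribute at most $2\delta^9wh$. Hence

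$$f(\alpha)\ge f(0)+\alpha f_1-\alpha^2\sqrt{2hs},\qquad f_1=\mathbb E\big\langle H_S,\ \mathbb E(Y'G'^T\mid\mathcal F)\big\rangle_{HS}.\tag{13}$$

The rows in $F$ contribute at most $h\sqrt{2\delta^9w}$ to $f_1$ in absolute value. The vector $Y'_{S^+}$ depends only on $(O,O',\omega_{S^+})$. Gaussian integration by parts in $G'$ therefore shows that the $S^+$ rows of $\mathbb E(Y'G'^T\mid\mathcal F)$ are those of

$$\sqrt t\,\Lambda^{1/2}\,\mathbb E\{(A_t)_S\mid O\}.$$

In these rows, first replace $H$ by $\bar H$. By (8), applied to the entries of $H_S$, and by (9), the error is at most $2(t/\delta)\sqrt{hs}$. Next replace $\mathbb EA_t$ by $I$. By (7), the error is at most $\sqrt t\,(t/\delta)\sqrt{2hs}$. Together with (6), this gives

$$f_1\ge\sqrt{tw}\sum_{i\in S}\bar H_{ii}-C\delta^{9/2}h\sqrt w.$$

Take $\alpha=\delta^5$ and combine (10), (12) and (13). We obtain

$$\sum_{i\in S}\bar H_{ii}\le Ch\big(\delta^{3/2}+\delta^{-9r-10}w^{-1/4}\big).$$

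Since $w\ge\delta^{-100r}$ and $\delta$ is small, (5) follows. ∎

For $D\succ0$, put $\sigma_i=\sqrt{D_{ii}}$. Let $\mathcal V(D)$ consist of the pair vectors $e_i/\sigma_i$ and $e_i/\sigma_i-e_j/\sigma_j$, $i<j$. Define the norm

$$\operatorname{Lip}_D(g)=\max_{v\in\mathcal V(D)}|v^Tg|/\sqrt{v^TDv}.$$

**Lemma 3.** *Let $X$ have a regular, totally positive density $e^{-V}$ with covariance $\Sigma$. Let $r\ge1$ be an integer, and let $D_0\succ0$ satisfy $\operatorname{tr}(\Sigma^{-1}D_0)\le1$. There is $D\succeq D_0$ such that*

$$g^T\Sigma^{-1}g\le m^{1/r}(C\ell)^{Cr}\operatorname{Lip}_D(g)^2\quad\text{for all }g\in\mathbb R^m.$$

*If $r=1$, then $D=D_0+\lambda\Sigma$ for some $\lambda\ge1$.*

*Proof.* Set $\eta=c/\ell^4$ with $c$ small, $N=m^{1/r}(8C\ell/\eta)^{100r}$, and $K=8N/\eta$. For a matrix $U$ with rows $U_i$, write $\Theta[U]=\operatorname{tr}(U^T\Theta U)$.

*Step 1: fields that are nearly constant on average.* Consider parameters $(\bar\Theta,\pi)$, where $\bar\Theta\in\mathcal M$, $\operatorname{tr}(\bar\Theta\Sigma)=1$, and $\pi$ is a probability vector. They form a compact convex set. Let $\Theta$ be the positive multiple of $\bar\Theta$ for which $\Omega=\Sigma^{1/2}\Theta\Sigma^{1/2}$ has $\operatorname{tr}\Omega^r=N^r$. Define

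$$D=D_0+KN^{-r}\Sigma^{1/2}\Omega^{r-1}\Sigma^{1/2},\qquad\Phi=D^{1/2},\qquad a_i=\frac{K(\pi_i+1/m)}{2\sigma_i^2}.$$

Since $\operatorname{tr}(\Theta D_0)\le N$, we have $K\le\Theta[\Phi]\le2K$. Lemma 2, applied to $\Sigma^{-1/2}X$ with $\eta/8$, gives

$$\operatorname{tr}\{J(\Theta)D\}\le N+\eta K/8=\eta K/4.$$

The law $\nu_z$ of $X$ given $Z=z$ has potential $V(x)+x^T\Theta x/2-z^Tx$. Let $A(z)$ be its covariance. Apply Lemma 1(i) with $b$ equal to each column of $\Theta\Phi$ and complete the square:

$$\Theta[\Phi]-A(z)[\Theta\Phi]=\inf_U\mathbb E_{\nu_z}\Big\{\Theta[U-\Phi]+\nabla^2V[U]+\sum_ia_i|\nabla U_i|_*^2\Big\}.\tag{14}$$

The mean of the left side over $Z$ is $\operatorname{tr}\{J(\Theta)D\}$. We can therefore choose a field $U(x,z)$ with

$$\mathbb E\Big\{\Theta[U-\Phi]+\nabla^2V[U]+\sum_ia_i|\nabla U_i|_*^2\Big\}\le\eta K/3.\tag{15}$$

Here and below, gradients are in $x$.

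The choice can be made so that $U$ and $\nabla U$ are bounded and jointly continuous in $(x,z,\bar\Theta,\pi)$. Indeed, a smooth compactly supported near-minimizer in (14) remains one for nearby $(z,\bar\Theta,\pi)$. The functional is convex, so such fields can be combined by a finite partition of unity for $z$ in a large ball. Outside that ball, let $U$ decrease to zero, where the functional is at most $2K$. This last region has uniformly small probability.

*Step 2: nearly constant on every pair.* The quantities

$$\epsilon_v=\frac{\mathbb E|v^T(U-\Phi)|^2}{v^TDv}\quad(v\in\mathcal V(D)),\qquad j_i=\frac{\mathbb E|\nabla U_i|_*^2}{\sigma_i^2}$$

are continuous in the parameters. As in Nash's proof of the existence of equilibria, add $\sum_v(\epsilon_v-\eta)_+vv^T$ to $\bar\Theta$, add $(j_i-\eta)_+$ to each $\pi_i$, and renormalize both. By Brouwer's theorem this map has a fixed point, which we now fix.

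If some $\epsilon_v>\eta$, then $\Theta$ is a positive combination of matrices $vv^T$ with $\epsilon_v>\eta$. This gives $\mathbb E\Theta[U-\Phi]>\eta K$, contradicting (15). If some $j_i>\eta$, then $\pi$ is supported on such indices, and the last term of (15) exceeds $\eta K/2$. So all $\epsilon_v$ and $j_i$ are at most $\eta$.

Positive rescaling of coordinates preserves $\mathcal M$ and these bounds, so assume $\sigma_i=1$. The rows $\Phi_i$ are then unit vectors, and $\sum a_i=K$. Put $W=U-\Phi$, $\Phi_0=U_0=W_0=0$, and $\rho_{ij}=|\Phi_i-\Phi_j|$. We have

$$\mathbb E|W_i-W_j|^2\le\eta\rho_{ij}^2\ \ (0\le i,j\le m),\quad\mathbb E|\nabla U_i|_*^2\le\eta,\quad\mathbb E(\Theta+\nabla^2V)[U]\le CK.\tag{16}$$

Also $\mathbb EA(Z)\preceq\Sigma$. By Carathéodory's theorem, we may replace the law of $Z$ by a finitely supported one, keeping the laws $\nu_z$ and these finitely many expectations unchanged. No question of measurability in $z$ then arises.

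*Step 3: recovering $\Phi_i$ from $U_i$.* Write $\hat U_i=U_i/|U_i|$ and $\Delta_{ij}=|W_i-W_j|+\rho_{ij}(|W_i|+|W_j|)$. For $i,j\ge1$ with $|W_i|,|W_j|\le1/2$,

$$\big||U_i|-|U_j|\big|\le\Delta_{ij},\qquad|(\hat U_i-\hat U_j)-(\Phi_i-\Phi_j)|\le4\Delta_{ij}.\tag{17}$$

The first bound follows from

$$|U_i|^2-|U_j|^2=\langle W_i-W_j,U_i+U_j\rangle+\langle\Phi_i-\Phi_j,W_i+W_j\rangle.$$

The second then follows from $|U_i|(\hat U_i-\hat U_j)=U_i-U_j+(|U_j|-|U_i|)\hat U_j$.

Take the sets $L(i)$ of Lemma 1(iv) for $\rho$ on $\{1,\dots,m\}$. For each $z$, let $M_t$ be the function of Lemma 1(ii) for $U_t(\cdot,z)$ under $\nu_z$. Let $\theta$ be a small constant multiple of $1/\ell$. Call $(x,i)$ *good* if, for every $t\in L(i)$,

$$|W_t|\le\theta,\qquad|W_i-W_t|\le\theta\rho_{it},\qquad M_t(x)\le1.$$

By (16) and Markov's inequality, each $i$ fails to be good with probability at most $C\ell^4\eta$.

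Suppose $(x,i)$ and $(x',j)$ are good for the same $z$. Let $t$ be their common point from Lemma 1(iv). By (17),

$$\rho_{ij}\le|\hat U_i(x)-\hat U_j(x')|+|\hat U_t(x)-\hat U_t(x')|+12\theta(\rho_{it}+\rho_{jt}).$$

The middle term is at most $4|x-x'|_a$. By the choice of $\theta$, the last term is at most $\rho_{ij}/2$. Hence

$$\rho_{ij}\le2|\hat U_i(x)-\hat U_j(x')|+8|x-x'|_a.\tag{18}$$

*Step 4: a field with mean close to $g$.* Let $\operatorname{Lip}_D(g)\le1$, so that $|g_i|\le1$ and $|g_i-g_j|\le\rho_{ij}$. By (18), the map $(\hat U_i(x),x)\mapsto g_i$ is well defined on good pairs. It is 1-Lipschitz for the metric on the right of (18). Extend it by McShane's theorem to a function $F$ with the same Lipschitz bound and $|F|\le1$. Define

$$u_i(x)=|U_i(x)|\,F(\hat U_i(x),x),$$

with $u_i=0$ where $U_i=0$. This field is bounded and Lipschitz.

For fixed $x$, the map $y\mapsto|y|F(y/|y|,x)$ is positively homogeneous and 5-Lipschitz. Therefore $|v^Tu|\le5|v^TU|$ for every pair vector $v$. Total positivity gives $\nabla^2V(x)\in\mathcal M$, and this is its only use in the lemma. By (1),

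$$(\Theta+\nabla^2V)[u]\le25(\Theta+\nabla^2V)[U].$$

Moreover, $|\nabla u_i|_*\le5|\nabla U_i|_*+8|U_i|$ almost everywhere. Lemma 1(i) and (16) now give, for all $b$,

$$b^T\Sigma b\ge\mathbb E\,b^TA(Z)b\ge2b^T\mathbb Eu-CK.$$

Taking $b=\Sigma^{-1}\mathbb Eu$ shows that $(\mathbb Eu)^T\Sigma^{-1}\mathbb Eu\le CK$.

When $i$ and $j$ are both good, $u_i=|U_i|g_i$ and $u_j=|U_j|g_j$. Then (17) gives $|(u_i-u_j)-(g_i-g_j)|\le2\Delta_{ij}$. Otherwise this difference is at most $5|U_i-U_j|+\rho_{ij}$. By Cauchy–Schwarz, its mean is at most $C\ell^2\sqrt\eta\,\rho_{ij}$. Likewise, $|u_i-g_i|$ is at most $|W_i|$ when $i$ is good and at most $|U_i|+1$ otherwise, so its mean is at most $C\ell^2\sqrt\eta$. By the choice of $\eta$,

$$\operatorname{Lip}_D(g-\mathbb Eu)\le1/2.$$

Let $Q$ be the maximum of $(g^T\Sigma^{-1}g)^{1/2}$ over $\operatorname{Lip}_D(g)\le1$, which is finite. We have shown that $Q\le\sqrt{CK}+Q/2$. Hence $Q^2\le CK\le m^{1/r}(C\ell)^{Cr}$. ∎

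**Proof of Theorem 1.** Convolve the density with $N(0,\epsilon I)$, multiply by $e^{-\epsilon|x|^2/2}$, and normalize. The result is regular. It is totally positive because products and marginals preserve total positivity [11]. Its covariance tends to $\Sigma$ as $\epsilon\to0$, and both conclusions pass to the limit. We may thus assume regularity.

For (b), apply Lemma 3 to the standardized variables, with $r=1$ and $D_0=\Sigma/m$. Then $D$ is a multiple of $\Sigma$ by a factor of at least one. By linear programming duality, the least value of $\sum|c_{ij}|$ representing $b^T\xi$ is $\max\{b^Tg:\operatorname{Lip}_\Sigma(g)\le1\}$. Cauchy–Schwarz and Lemma 3 give the bound.

For (a), suppose $D_0,D_1\succeq0$ satisfy $v^TD_1v\le v^TD_0v$ for all pair vectors $v$. We claim that

$$\operatorname{tr}(\Sigma^{-1}D_1)\le\kappa_m\operatorname{tr}(\Sigma^{-1}D_0).\tag{19}$$

By approximation and scaling, assume $D_0\succ0$ and $\operatorname{tr}(\Sigma^{-1}D_0)=1$. Take $D$ from Lemma 3 with $r=\lceil\sqrt{\ell/\log(3\ell)}\rceil$, and draw $g\sim N(0,D_1)$. Then $\operatorname{Lip}_D(g)$ is the largest absolute value of at most $m^2$ centered Gaussians with variances at most one. Thus

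$$\operatorname{tr}(\Sigma^{-1}D_1)=\mathbb E\,g^T\Sigma^{-1}g\le C\ell\,m^{1/r}(C\ell)^{Cr}\le\kappa_m.$$

Suppose the closed cone $\mathcal M$ misses the compact convex set $\{\Theta:\Sigma^{-1}\preceq\Theta\preceq\kappa_m\Sigma^{-1}\}$. Then some symmetric $B$ has $\operatorname{tr}(B\Theta)\ge0$ on the cone and $\operatorname{tr}(B\Theta)<0$ on that set. Let $B_+$ and $B_-$ be the positive and negative parts of $\Sigma^{-1/2}B\Sigma^{-1/2}$. Maximizing over the compact set gives $\kappa_m\operatorname{tr}B_+<\operatorname{tr}B_-$. This contradicts (19) for $D_0=\Sigma^{1/2}B_+\Sigma^{1/2}$ and $D_1=\Sigma^{1/2}B_-\Sigma^{1/2}$. ∎

**Proof of Theorem 2.** We return to the regression notation. Call $v$ *sparse* if it has at most $m$ nonzero pixel coordinates, and put $\delta=C\sqrt{m\log d/n}$. There are at most $d^{2m}$ possible supports. Under (2), the following three events hold together with probability at least $1-1/d$.

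First, $|v^T\nabla\mathbb P_nl(\beta^*)|\le\delta\|v\|$ for all sparse $v$. The summands are centered and bounded in absolute value by $|X^Tv|$, whose subexponential norm is at most $C\|v\|$ by log-concavity. Bernstein's inequality and a $1/2$-net on each support give the claim.

Second, for every sparse $v$, at least $cn$ observations satisfy both $|X^Tv|\ge\|v\|/2$ and $|X^T\beta^*|\le CR$. Each such event has probability at least $2c$, by the Paley–Zygmund and Markov inequalities. On each support these events form a class of VC dimension $O(m)$, so the VC inequality applies.

Third, let $S\ni0$ contain at most $2T$ pixels, and put $I=\operatorname{supp}\beta^*\setminus S$. If $I\ne\emptyset$, let $\zeta$ be the residual of the population linear regression of $X_I$ on $X_S$, with covariance $\Gamma$. For all such $S$,

$$\mathbb P_n\,\zeta^T\Gamma^{-1}\zeta\le Ck.\tag{20}$$

Indeed, the $n$ copies of $\Gamma^{-1/2}\zeta$ form an isotropic log-concave vector of dimension at most $nk$. By Lemma 1(v), (20) fails for a given $S$ with probability at most $e^{-\sqrt{nk}}$.

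The logistic loss is convex, with curvature at least $c_R$ on $[-CR-1,CR+1]$. The first two events therefore give, for all sparse $v$,

$$\mathbb P_nl(\beta^*+v)-\mathbb P_nl(\beta^*)\ge c_R\min(\|v\|^2,\|v\|)-\delta\|v\|.$$

By (2), $\delta\le c_R/2$, so every fit in the algorithm has a minimizer. Put $\gamma_t=\mathbb P_nl(\hat\beta_{S_t})-\mathbb P_nl(\beta^*)$. This sequence is nonincreasing and at most $\log2$. Hence

$$\|\hat\beta_{S_t}-\beta^*\|^2\le C_R\max(\gamma_t,\delta^2).\tag{21}$$

Suppose $t<T$ and $\gamma_t>\delta^2$. Take $S=S_t$, for which $I$ must be nonempty. Put $v=\beta^*-\hat\beta_S$. The gradient of $\mathbb P_nl$ at $\hat\beta_S$ vanishes on $S$; let $g$ be its restriction to $I$. Convexity gives $\gamma_t\le-g^Tv_I$, and the definition of $\Gamma$ gives $v_I^T\Gamma v_I\le\|v\|^2$. By Cauchy–Schwarz and (21),

$$g^T\Gamma^{-1}g\ge\gamma_t/C_R.$$

The matrix $\Gamma^{-1}$ is the $I\times I$ block of the inverse covariance of the at most $m$ pixels in $S\cup I$. Theorem 1(a) and (1) give pair vectors $b$ on $I$ with

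$$\Gamma^{-1}\preceq\sum_bbb^T\preceq\kappa_m\Gamma^{-1}.$$

Consequently $\sum_b(g^Tb)^2\ge\gamma_t/C_R$, while (20) gives $\sum_b\mathbb P_n(b^T\zeta)^2\le C\kappa_mk$. Some $b$ therefore satisfies

$$\frac{(g^Tb)^2}{\mathbb P_n(b^T\zeta)^2}\ge\frac{\gamma_t}{C_R\kappa_mk}.$$

The predictor $b^T\zeta$ uses $S$ and at most two further pixels. The derivative of the empirical risk along it is $g^Tb$. Since the loss has curvature at most $1/4$, a step along this predictor lowers the risk by at least twice the displayed ratio. The algorithm does at least as well, so

$$\gamma_{t+1}\le\{1-1/(C_R\kappa_mk)\}\gamma_t.$$

By (2), $\gamma_T\le\max(\delta^2,1/n)$, and (21) gives the bound on $\|\hat\beta-\beta^*\|^2$. The excess risk bound follows from $\nabla\mathbb Pl(\beta^*)=0$ and the same curvature bound. ∎

## References

1. An B, Zhang B. Logistic regression with image covariates via the combination of $L_1$ and Sobolev regularizations. PLoS ONE. 2020; 15(6):e0234975.
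2. Bunea F. Honest variable selection in linear and logistic regression models via $\ell_1$ and $\ell_1+\ell_2$ penalization. Electronic Journal of Statistics. 2008; 2:1153–1194.
3. Bickel PJ, Ritov Y, Tsybakov AB. Simultaneous analysis of Lasso and Dantzig selector. Annals of Statistics. 2009; 37:1705–1732.
4. Hebiri M, van de Geer S. The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods. Electronic Journal of Statistics. 2011; 5:1184–1226.
5. Tran H, Wei S, Donnat C. The Generalized Elastic Net for least squares regression with network-aligned signal and correlated design. arXiv:2211.00292.
6. Zhang Y, Wainwright MJ, Jordan MI. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. COLT; 2014.
7. Kelner J, Koehler F, Meka R, Rohatgi D. On the power of preconditioning in sparse linear regression. arXiv:2106.09207.
8. Kelner J, Koehler F, Meka R, Rohatgi D. Feature adaptation for sparse linear regression. arXiv:2305.16892.
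9. Kelner J, Koehler F, Meka R, Moitra A. Learning some popular Gaussian graphical models without condition number bounds. arXiv:1905.01282.
10. Bouman C, Sauer K. A generalized Gaussian image model for edge-preserving MAP estimation. IEEE Transactions on Image Processing. 1993; 2:296–310.
11. Karlin S, Rinott Y. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. Journal of Multivariate Analysis. 1980; 10:467–498.
12. Brascamp HJ, Lieb EH. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. Journal of Functional Analysis. 1976; 22:366–389.
13. Helffer B, Sjöstrand J. On the correlation for Kac-like models in the convex case. Journal of Statistical Physics. 1994; 74:349–409.
14. Naddaf A, Spencer T. On homogenization and scaling limit of some gradient perturbations of a massless free field. Communications in Mathematical Physics. 1997; 183:55–84.
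15. Magazinov A, Peled R. Concentration inequalities for log-concave distributions with applications to random surface fluctuations. Annals of Probability. 2022; 50:735–770.
16. Boman EG, Chen D, Parekh O, Toledo S. On factor width and symmetric H-matrices. Linear Algebra and its Applications. 2005; 405:239–248.
17. Shalev-Shwartz S, Srebro N, Zhang T. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM Journal on Optimization. 2010; 20:2807–2832.
18. Das A, Kempe D. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. ICML; 2011.
19. Ambrosio L, Bruè E, Trevisan D. Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. Advances in Mathematics. 2018; 339:426–452.
20. Klartag B. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica. 2023.
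21. Thorup M, Zwick U. Approximate distance oracles. Journal of the ACM. 2005; 52:1–24.
22. Paouris G. Concentration of mass on convex bodies. Geometric and Functional Analysis. 2006; 16:1021–1049.
23. Talagrand M. Transportation cost for Gaussian and other product measures. Geometric and Functional Analysis. 1996; 6:587–600.
24. Klartag B, Ordentlich O. The strong data processing inequality under the heat flow. IEEE Transactions on Information Theory. 2025.
25. Eldan R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geometric and Functional Analysis. 2013; 23:532–569.
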